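# ORACLE EFFICIENCY FOR THE DISTRIBUTION AND QUANTILE CURVES OF A FUNCTIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A weakly dependent series of $n$ trajectories is recorded with error at $N$ equally spaced points, where $n=N^{\theta+o(1)}$. We determine how large $N$ must be for the pointwise distribution function to be estimated as well as from complete trajectories. The trajectories have bounded Hölder seminorm of order $p$, and their pointwise distribution functions have bounded densities and smoothness $s\ge1$. The errors are independent and centered with bounded variances, and their laws are otherwise unknown. The pointwise minimax rate is shown to be
$$n^{-1/2}+N^{-p}+(nN)^{-1/(2+1/p+1/s)}+\{N^{p}(\log N)^{p+1}\}^{-s/(2p+1)},$$
except on one boundary between regimes, where our bounds differ by a power of $\log N$. Oracle efficiency is therefore attainable for $\theta<\theta^*=2ps/\max(2p+1,p+s)$ and unattainable, in the minimax sense, for $\theta>\theta^*$. For geometrically decaying functional moving averages, when the trajectories' Hölder norms and the errors have moments of all orders, we construct simultaneous confidence bands for the distribution function and all quantile curves for every $\theta<\theta^*$.

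*Key words and phrases:* Deconvolution, functional moving average, minimax rate, oracle efficiency, quantile curve, simultaneous confidence band.

## 1. Introduction

Functional data analysis treats curves as observations, although the curves themselves are never observed. In the usual regular design one records
$$Y_{tj}=\eta_t(j/N)+e_{tj},\qquad 1\le t\le n,\quad 1\le j\le N, \tag{1.1}$$
where $\eta_1,\dots,\eta_n$ are random trajectories on $[0,1]$ and the $e_{tj}$ are measurement errors. An estimator is *oracle efficient* if it differs by $o_p(n^{-1/2})$ from its counterpart computed with the true trajectories. Inference may then proceed as though the trajectories were known.

Li and Yang (2023), building on Cao, Yang and Todem (2012), proved oracle efficiency for the mean of a functional moving average, FMA($\infty$), and derived a simultaneous confidence band (SCB). They smooth each record by B-splines and propose the resulting pseudo data as substitutes for the trajectories. The sampling frequency needed for the mean is well understood. For smoothness $p$, the boundary is $N\asymp n^{1/(2p)}$ (Cai and Yuan (2011)), up to a logarithm in the supremum norm (Berger, Hermann and Holzmann (2023)). Related transitions are known for covariances (Zhang and Wang (2016)), structural breaks (Cai and Hu (2024)) and manifold-valued curves (Chang and Hu (2026)).

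Moments do not answer every question asked of such a series. For an electroencephalogram cut into segments, one may want the median curve, reference percentiles, or the probability that the signal exceeds a level. All are determined by the function $H$ below, whose oracle estimator is $\bar H$:
$$H(x,y)=\mathbb P\{\eta_t(x)\le y\},\qquad \bar H(x,y)=n^{-1}\sum_{t=1}^n1\{\eta_t(x)\le y\}.$$
Kuelbs, Kurtz and Zinn (2013) studied $\bar H$ for independent complete curves. Wang et al. (2014) established oracle efficiency for the error distribution of a scalar autoregression. We are not aware of a minimax theory for $H$ under (1.1). The difficulty is that measurement error does not average out of an indicator. Heavy smoothing distorts each trajectory, while light smoothing leaves noise that spreads the distribution.

This paper supplies that theory for weakly dependent trajectories with bounded Hölder seminorm of order $p$, when $H(x,\cdot)$ has a bounded density and smoothness $s\ge1$, and $n$ is polynomial in $N$. For $s\ne p+1$, oracle efficiency over this class is possible if and only if
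$$N\gg n^{\frac1{2p}+\frac1{2s}}\qquad\text{and}\qquad N(\log n)^{\frac{p+1}{p}}\gg n^{\frac{2p+1}{2ps}}. \tag{1.2}$$
Sufficiency requires only independent, centered errors with bounded variances. Necessity holds already for independent trajectories and Gaussian errors of known variance. By contrast, the empirical distribution of linearly smoothed pseudo data needs $N\gg n^{(p+1)/(2p)}$, however smooth $H$ is. For $p=2$ and $s=4$, the boundary is $n^{1/4}$ for the mean and $n^{3/8}$ for the distribution, while such pseudo data need more than $n^{3/4}$ points.

The closest work on distributions concerns deconvolution of a scalar variable: see Carroll and Hall (1988), Fan (1991) and Hall and Lahiri (2008). Delaigle, Hall and Meister (2008) use replicates to handle an unknown error law, and Jochmans and Weidner (2018) remove the leading bias caused by small noise. In (1.1) there are no exact replicates of $\eta_t(x)$. Its noise level can be reduced only by accepting a bias that depends on the trajectory, and this trade-off produces both conditions in (1.2).

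Our estimator combines several known devices.

- Taylor expansion about a pilot, with independent estimates in each factor, is used by Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026).
- Expansions of logarithmic order appear in Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020).
- Discarding products of high resolutions goes back to Smolyak (1963) and, in functional estimation, to Kerkyacharian and Picard (1996) and Robins et al. (2008).
- The median pilot follows Nemirovsky and Yudin (1983).

The contribution here is a combination that attains the rate, including its logarithm, without knowledge of the error law, together with the matching lower bounds and the SCB.

Section 2 defines the estimator and states the results. Section 3 decomposes its error. Section 4 gives the tuning parameters and a feasible critical value, and Section 5 lists what remains open. Proofs are in the Appendix.

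## 2. Main results

For $p>0$ and $k=\lceil p\rceil-1$, write
$$[f]_p=\sup_{x\ne x'}|f^{(k)}(x)-f^{(k)}(x')|/|x-x'|^{p-k}.$$
Let $\psi$ be the inverse Fourier transform of an even $C^\infty$ function that is supported in $[-1,1]$ and equals one near the origin. Then $\int\psi=1$ and all higher moments of $\psi$ vanish. Put $\Psi(v)=\int_{-\infty}^v\psi$. Two integrations by parts in the Fourier integral give
$$|\Psi^{(k)}(v)|\le C2^k(1+|v|)^{-2},\qquad k\ge1. \tag{2.1}$$

Fix $(x,y)$. A *subgrid of step $m$* is a residue class of $\{1,\dots,N\}$ modulo $m$. To form the *fit of resolution $J$* on a subgrid, regress its observations with $|j/N-x|\le1/J$ on a polynomial of degree $\lceil p\rceil-1$, and evaluate that polynomial at $x$. Set
$$K=\lceil\log N\rceil,\qquad J_0=(N/K)^{1/(2p+1)},\qquad \rho=J_0^{-p}=(KJ_0/N)^{1/2},\qquad \lambda_0=\rho/K.$$
There are two tuning parameters, $\lambda\in[\lambda_0,1]$ and $D\in[KJ_0,c_0N/2]$, with $c_0$ as in Lemma A.1. Let $\ell$ be the largest integer with $2^\ell J_0\le D/K$, and let $F(z)=\Psi\{(y-z)/\lambda\}$. Each trajectory is processed as follows, with $t$ suppressed.

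1. Divide the odd indices into $4K+13$ subgrids of equal step. Let $a$ be the median of their fits of resolution $J_0$.
2. Let $b$ be the fit of resolution $D$ on all even indices, and put $U_1=b-a$.
3. Divide the even indices into $K$ subgrids of step $2K$. Let $b_{i,l}$ be the fit of resolution $2^lJ_0$ on the $i$th of them. Put $\Delta_{i,0}=b_{i,0}-a$ and $\Delta_{i,l}=b_{i,l}-b_{i,l-1}$ for $1\le l\le\ell$. Define
$$U_k=\sum_{l_1+\dots+l_k\le\ell}\ \prod_{i=1}^k\Delta_{i,l_i},\qquad 2\le k\le K. \tag{2.2}$$

Here $U_k$ estimates $\{\eta_t(x)-a\}^k$. The score of trajectory $t$ and the estimator are
$$S_t=F(a)+\sum_{k=1}^K\frac{F^{(k)}(a)}{k!}U_k,\qquad \hat H(x,y)=n^{-1}\sum_{t=1}^nS_t. \tag{2.3}$$

We use the following assumptions.

**(A1)** As $N\to\infty$, $\log n/\log N\to\theta\in(0,\infty)$.

**(A2)** The trajectories are identically distributed, and $[\eta_t]_p\le L$ almost surely.

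**(A3)** For some $s\ge1$ and every $x$, $H(x,\cdot)$ has a density bounded by $M$, and $[H(x,\cdot)]_s\le M$.

**(A4)** Given the trajectories, the errors are independent, with mean zero and variances at most $\sigma^2$.

**(A5)** For all $x,y,y'$, $n\operatorname{Var}\{\bar H(x,y)-\bar H(x,y')\}\le\varpi(|y-y'|)$. The function $\varpi$ is bounded and nondecreasing, with $\varpi(0+)=0$ and $\varpi(v)\ge\min(Mv,1)$.

For simultaneous inference, (A2) and (A5) are replaced by the next condition.

**(A6)** One has $\eta_t=\mathcal G(\zeta_t,\zeta_{t-1},\dots)$ for a fixed map $\mathcal G$ and i.i.d. innovations of fixed law. Let $\eta_t^{(j)}$ be obtained by replacing $\zeta_{t-j},\zeta_{t-j-1},\dots$ with independent copies. Then $\mathbb E\|\eta_t-\eta_t^{(j)}\|_\infty\le C\varrho^j$ for some $\varrho<1$. The variable $\|\eta_t\|_\infty+[\eta_t]_p$ has moments of all orders. For each $q$, the conditional $q$th absolute moments of the errors are bounded by a constant.

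**Remark 1.** Independent trajectories satisfy (A5), and Lemma A.4 derives (A5) from (A3) and (A6). The dependence condition in (A6) is the geometric moment contraction of Wu and Shao (2004). Consider the model of Li and Yang (2023),
$$\eta_t=m+\sum_{k\ge1}\sum_{j\ge0}a_{jk}\zeta_{t-j,k}\phi_k,\qquad |a_{jk}|\le C\varrho^j,\qquad [m]_p+\sum_k(\|\phi_k\|_\infty+[\phi_k]_p)<\infty.$$
By Minkowski's inequality, its trajectories satisfy (A6) if each moment of $\zeta_{tk}$ is bounded in $k$. Independence across $k$ is not needed. Gaussian trajectories with variance bounded away from zero satisfy (A3) for every $s$.

Let $\mathcal P$ be the class of laws satisfying (A2)–(A5), for fixed $p,s,\varpi$ and positive $L,M,\sigma$. Define
$$r_1=N^{-p},\qquad r_2=(nN)^{-1/(2+1/p+1/s)},\qquad r_3=\lambda_0^s\asymp\{N^p(\log N)^{p+1}\}^{-s/(2p+1)}.$$
The one boundary requiring separate treatment is
$$\frac{ps}{2p+1}=\min\Big\{p,\ \frac{1+\theta}{2+1/p+1/s}\Big\}. \tag{2.4}$$

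**Theorem 1.** *Assume (A1), and choose $\lambda$ and $D$ as in Section 4.1. If (2.4) does not hold, then*
$$\sup_{\mathcal P}\sup_{x,y}\mathbb E|\hat H(x,y)-\bar H(x,y)|\le C(r_1+r_2+r_3)+o(n^{-1/2}).$$
*If (2.4) holds, the bound remains true with $r_3$ multiplied by $(\log N)^{s(p+3)}$.*

Call an estimator $\tilde H$ *oracle efficient over a class* if, for every $\epsilon>0$, the probability that $n^{1/2}|\tilde H(x,y)-\bar H(x,y)|>\epsilon$ tends to zero uniformly in $(x,y)$ and over the class. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with i.i.d. trajectories and i.i.d. $N(0,\sigma^2)$ errors independent of them.

**Theorem 2.** *Assume (A1).*

*(i) There is $c>0$ such that, for all large $N$ and every estimator $\tilde H$,*
$$\sup_{\mathcal P_0}\sup_{x,y}\mathbb P\big\{|\tilde H(x,y)-H(x,y)|\ge c(n^{-1/2}+r_1+r_2+r_3)\big\}\ge1/4.$$
*The same bound holds for estimating the median of $\eta_t(x)$.*

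*(ii) If $n^{1/2}(r_1+r_2+r_3)$ does not tend to zero, no estimator is oracle efficient over $\mathcal P_0$.*

**Corollary 1.** *Assume (A1), and put $\theta^*=2ps/\max(2p+1,p+s)$. Outside (2.4),*
$$\inf_{\tilde H}\sup_{\mathcal P}\sup_{x,y}\mathbb E|\tilde H(x,y)-H(x,y)|\asymp n^{-1/2}+r_1+r_2+r_3.$$
*Unless $s=p+1$ and $\theta=\theta^*$, an oracle efficient estimator over $\mathcal P$ exists if and only if (1.2) holds. In particular, one exists whenever $\theta<\theta^*$, and none exists when $\theta>\theta^*$.*

As $\theta$ increases, the largest term of the rate changes as follows.

| Smoothness of $H(x,\cdot)$ | Successive dominant terms |
|---|---|
| $1\le s\le p+1$ | $n^{-1/2}$, then $r_3$ |
| $p+1<s<2p+1$ | $n^{-1/2}$, then $r_2$, then $r_3$ |
| $s\ge2p+1$ | $n^{-1/2}$, then $r_2$, then $r_1$ |

The next result covers B-spline pseudo data with any deterministic choice of knots.

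**Proposition 1.** *Let $\tilde H(x,\cdot)$ be the empirical distribution function of $\sum_j\omega_j(x)Y_{tj}$, $1\le t\le n$, where the weights are deterministic and sum to one. Then*
$$\sup_{\mathcal P_0}\sup_{x,y}|\mathbb E\tilde H(x,y)-H(x,y)|\ge cN^{-p/(p+1)}.$$
*Oracle efficiency of $\tilde H$ over $\mathcal P_0$ therefore requires $N\gg n^{(p+1)/(2p)}$.*

The knot condition of Li and Yang (2023) forces $\theta<2p/(p+1)$. This restriction can be removed for the mean. Proposition 1 shows that the distribution of their pseudo data cannot be oracle efficient for any larger exponent. In comparison, $\theta^*>2p/(p+1)$ for all $s\ge2$, and $\theta^*\to2p$ as $s\to\infty$.

Forecasting involves joint laws across locations and times. The upper bound extends to them at the same rate.

**Proposition 2.** *Assume (A1)–(A4). Fix locations $x_1,\dots,x_d$ and lags $h_1,\dots,h_d\in\{0,\dots,h\}$. Suppose the distribution function of $X_t=\{\eta_{t+h_i}(x_i)\}_{i=1}^d$ has $[\cdot]_s\le M$ in each argument, uniformly in the others. Suppose also that the empirical distribution function of $X_1,\dots,X_{n-h}$ satisfies (A5). Then there is an estimator whose distance from this empirical distribution function obeys the bounds of Theorem 1, with constants depending also on $d$ and $h$.*

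We turn to simultaneous inference. Take $D=N^\gamma$ and $\lambda=N^{-\beta}$, where
$$\gamma>\max\Big(\frac\theta{2p},\frac1{2p+1}\Big),\qquad \frac\theta{2s}<\beta<\frac p{2p+1},\qquad \gamma+\beta<1,\qquad \gamma+2\beta<1+\frac\theta2. \tag{2.5}$$
If $\theta<\theta^*$, these inequalities hold for $\gamma$ and $\beta$ just above their lower limits. Put $\kappa=2\theta/\min(p,1)$. Compute (2.3) on a lattice of mesh $N^{-\kappa}$ in $[0,1]\times[-N^\kappa,N^\kappa]$, and extend it to $[0,1]\times\mathbb R$ by the nearest lattice point.

**Theorem 3.** *Assume (A1), (A3), (A4), (A6) and $\theta<\theta^*$. With the tuning (2.5),*
$$\sup_{x\in[0,1],\,y\in\mathbb R}n^{1/2}|\hat H(x,y)-\bar H(x,y)|=o_p(1).$$
*Moreover, $n^{1/2}(\hat H-H)$ converges weakly in the supremum norm to a centered Gaussian process $\mathbb G$ with covariance*
$$\sum_{h\in\mathbb Z}\operatorname{Cov}\big[1\{\eta_0(x)\le y\},1\{\eta_h(x')\le y'\}\big].$$

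Write $Q(x,u)=\inf\{y:H(x,y)\ge u\}$, and define $\bar Q$ and $\hat Q$ in the same way from $\bar H$ and $\hat H$. Let $c_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sup|\mathbb G|$, for $\alpha\in(0,1)$.

**Corollary 2.** *Assume the conditions of Theorem 3.*

*(i) If $\mathbb G\not\equiv0$, then $\hat H\pm n^{-1/2}c_{1-\alpha}$ covers $H$ on $[0,1]\times\mathbb R$ with probability tending to $1-\alpha$. With asymptotic probability at least $1-\alpha$, simultaneously for all $x\in[0,1]$ and $u\in(0,1)$,*
$$Q(x,u)\in\{y:|\hat H(x,y)-u|\le n^{-1/2}c_{1-\alpha}\}.$$

*(ii) Suppose the density is bounded away from zero on $\{(x,y):u_1-\epsilon\le H(x,y)\le u_2+\epsilon\}$ for some $\epsilon>0$, where $0<u_1\le u_2<1$. Then $n^{1/2}|\hat Q-\bar Q|=o_p(1)$ uniformly on $[0,1]\times[u_1,u_2]$.*

## 3. Decomposition

Let $\mathbb E_\eta$ denote expectation given all trajectories, and put $z_t=\eta_t(x)$. Then
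$$\hat H(x,y)-\bar H(x,y)=I_1+I_2+I_3, \tag{3.1}$$
where
$$I_1=n^{-1}\sum_tF(z_t)-\bar H(x,y)=\int\psi(v)\{\bar H(x,y-\lambda v)-\bar H(x,y)\}\,dv,$$
$$I_2=n^{-1}\sum_t\{\mathbb E_\eta S_t-F(z_t)\},\qquad I_3=n^{-1}\sum_t(S_t-\mathbb E_\eta S_t).$$

Put $\nu_n=n^{1/2}(\bar H-H)$. Taylor's formula, (A3) and the vanishing moments of $\psi$ give
$$|I_1|\le C\lambda^s+n^{-1/2}\int|\psi(v)|\,|\nu_n(x,y-\lambda v)-\nu_n(x,y)|\,dv. \tag{3.2}$$
The terms $I_2$ and $I_3$ come mainly from trajectories passing within about $\lambda$ of the point $(x,y)$. Accordingly, define
$$w_t=(1+|z_t-y|/\lambda)^{-2},\qquad\text{so that}\qquad \mathbb Ew_t^2\le\mathbb Ew_t\le2M\lambda. \tag{3.3}$$

The purpose of the restricted sum (2.2) is to control $I_3$. If all $k$ factors of $U_k$ had resolution $D$, the variance bound for the $k$th term would contain $\{D/(N\lambda^2)\}^k$. In (2.2) the factors share one budget of resolution, so $D$ enters the variance bound only to the first power. Lemma A.3 shows that the omitted products cause little additional bias.

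## 4. Implementation

### 4.1 Choice of tuning parameters

For Theorem 1 there are three cases.

(a) If the left side of (2.4) is larger, put $r=r_1+r_2$, $\lambda=r^{1/s}$ and $D=\max(c_0r^{-1/p}/2,\,KJ_0)$.

(b) If (2.4) holds, use the same formulas with $r=r_1+r_2+(\rho K^{p+2})^s$.

(c) If the left side is smaller, put $\lambda=C_1\lambda_0$ and $D=\max(N^{\epsilon/p}r_3^{-1/p},\,KJ_0)$. Here $\epsilon>0$ is small, depending on $(p,s,\theta)$. The constant $C_1\ge1$ is large, depending also on $\epsilon$, $L$ and $\sigma$.

The tuning (2.5) for the SCB involves neither $L$ nor $\sigma$. The smoothness $s$ enters only through the lower limit on $\beta$, so one may take $\beta$ near its upper limit without specifying $s$. Truncating $\hat H$ to $[0,1]$ can only reduce its error.

### 4.2 Estimating the percentile

We use subsampling (Politis and Romano (1994)) on disjoint blocks. Divide the series into $\lfloor n/B\rfloor$ consecutive blocks of length $B=\lfloor n^{1/2}\rfloor$. Let $\hat H_i$ be the estimator of Theorem 3 computed from block $i$, tuned with $\theta/2$ in place of $\theta$. Let $\hat c_{1-\alpha}$ be the empirical $(1-\alpha)$ quantile of the values $B^{1/2}\sup|\hat H_i-\hat H|$.

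**Proposition 3.** *Under the conditions of Corollary 2(i), $\hat c_{1-\alpha}\to c_{1-\alpha}$ in probability. Hence that statement remains true with $\hat c_{1-\alpha}$ in place of $c_{1-\alpha}$.*

## 5. Concluding remarks

A design can be dense enough for the mean curve and still too sparse for the median curve. For distributions, the boundary depends on the smoothness of the law as well as that of the trajectories. Outside (2.4), knowing that the errors are Gaussian with a given variance does not improve the minimax rate.

Three questions remain. The exact logarithmic factor on (2.4) is undetermined. The procedure uses $p$, and adaptation to it is not addressed. The SCB is proved under moments of all orders, whereas the pointwise theory needs only two error moments. Finally, the results are asymptotic: the construction uses a number of subgrids proportional to $\log N$, and no claim is made about its performance for small $N$.

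## Appendix

### A.1 Preliminaries

Constants $c$ and $C$ may change from line to line, and $N$ is sufficiently large. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We use Rosenthal's inequality: for independent centered $\xi_i$ and $q\ge2$,
$$\Big\|\sum\xi_i\Big\|_q\le C_q\Big\{\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum\|\xi_i\|_q^q\Big)^{1/q}\Big\}.$$

Lemmas A.1–A.3 are conditional on the trajectories. Fix $t$ and $q\ge2$, and suppose $[\eta_t]_p\le L$ and $\|e_{tj}\|_q\le\sigma_q$. Write $z=z_t$, $w=w_t$ and $A=L+\sigma_q$. In these three lemmas, constants depend only on $p$, $q$ and $\psi$.

**Lemma A.1.** *There is $c_0=c_0(p)\in(0,1]$ such that, for $1\le J\le c_0N/m$, the fit $f$ of resolution $J$ on a subgrid of step $m$ satisfies*
$$|\mathbb Ef-z|\le CLJ^{-p},\qquad \|f-\mathbb Ef\|_q\le C\sigma_q(Jm/N)^{1/2}.$$

PROOF. The window has length between $1/J$ and $2/J$. After it is rescaled to $[0,1]$, the design points are equally spaced with spacing at most $c_0$. The normalized Gram matrix of the monomials is then a Riemann sum for a fixed positive definite matrix. For small $c_0$ its inverse is bounded.

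Each weight $\omega_j$ of the fit is thus at most $CJm/N$ in absolute value. Hence $\sum|\omega_j|\le C$ and $\sum\omega_j^2\le CJm/N$. The fit reproduces the Taylor polynomial of $\eta_t$ at $x$, which gives the first bound. Rosenthal's inequality gives the second. ∎

**Lemma A.2.** *The variable $R=|z-a|+A\rho$ satisfies $\|R\|_{q(K+3)}\le CA\rho$.*

PROOF. Put $K'=4K+13$. By Lemma A.1, each of the $K'$ independent fits is within $C_2A\rho$ of $z$ in $L^q$. If their median is farther than $vC_2A\rho$ from $z$, then so are at least half of them. For $v\ge1$, therefore,
$$\mathbb P(|a-z|>vC_2A\rho)\le2^{K'}v^{-qK'/2}\le(2/v)^{qK'/2}.$$
Integration gives $\|a-z\|_{qK'/4}\le4C_2A\rho$, and $K'/4\ge K+3$. ∎

**Lemma A.3.** *Put $\chi=A\rho/\lambda$. For $0<\tau\le\min(p,1)$, let $\Lambda=e^{C\chi/\tau}(1+K^p\chi\tau^{-2}N^\tau)$. Then*
$$|\mathbb ES_t-F(z)|\le CA\Lambda\,\frac w\lambda\,D^{-p},\qquad \|S_t-F(z)\|_q\le CA\Lambda\,\frac w\lambda\Big(\frac DN\Big)^{1/2}.$$

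PROOF. Taylor's formula gives
$$S_t-F(z)=F'(a)(b-z)+\sum_{k=2}^K\frac{F^{(k)}(a)}{k!}\{U_k-(z-a)^k\}-T. \tag{A.1}$$
Here $|T|\le F_{K+1}R^{K+1}/(K+1)!$, where $F_k$ is the maximum of $|F^{(k)}|$ between $a$ and $z$.

For $z'$ in that interval, $(1+|z'-y|/\lambda)^{-2}\le w(1+R/\lambda)^2$. Apply (2.1), Lemma A.2 and Hölder's inequality with $j+2$ factors to obtain
$$\|F_kR^j\|_q\le Cwe^{C\chi}(2/\lambda)^k(CA\rho)^j,\qquad k\ge1,\quad 0\le j\le K+1. \tag{A.2}$$
The definitions of $\rho$, $D$ and $\ell$ give
$$D^{-p}\le\rho\le(D/N)^{1/2},\qquad \rho2^{-p\ell}\le(2K/D)^p,\qquad \rho2^{\ell/2}\le(D/N)^{1/2},\qquad 2^\ell\le N. \tag{A.3}$$

*The remainder.* For $v\ge0$ one has $v^K/K!\le e^{-pK}\exp(e^pv)$, and $e^{-pK}\le N^{-p}$. Thus (A.2) yields
$$\|T\|_q\le Cw\chi e^{C\chi}N^{-p}\le CAe^{C\chi}(w/\lambda)D^{-p}.$$

*The linear term.* The variables $a$ and $b$ are independent. By Lemma A.1, (A.2) and (A.3), the term $F'(a)(b-z)$ has mean at most $CAe^{C\chi}(w/\lambda)D^{-p}$ in absolute value. Its $L^q$ norm is at most $CAe^{C\chi}(w/\lambda)(D/N)^{1/2}$.

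*The higher terms.* Condition on $a$. The families $(\Delta_{i,l})_l$ are then independent over $i$. Put $\mu_{i,l}=\mathbb E(\Delta_{i,l}\mid a)$ for $l\le\ell$, and $\mu_{i,\ell+1}=z-\mathbb Eb_{i,\ell}$. Then $\sum_{l=0}^{\ell+1}\mu_{i,l}=z-a$. Lemma A.1 gives
$$|\mu_{i,l}|\le CR2^{-pl}\quad(l\le\ell+1),\qquad \mathbb E(|\Delta_{i,l}|^q\mid a)^{1/q}\le CR2^{l/2}\quad(l\le\ell).$$

Write $|l|=l_1+\dots+l_k$ and expand $(z-a)^k=\prod_{i\le k}\sum_l\mu_{i,l}$. The terms with $|l|\le\ell$ sum to $\mathbb E(U_k\mid a)$. Since $\sum_{j\ge0}2^{-\tau j}\le C/\tau$,
$$|\mathbb E(U_k\mid a)-(z-a)^k|\le(CR)^k\sum_{|l|>\ell}2^{-p|l|}\le2^{-(p-\tau)\ell}(CR/\tau)^k.$$
Minkowski's inequality and independence give, in the same way,
$$\mathbb E\{|U_k-(z-a)^k|^q\mid a\}^{1/q}\le R^k+(CR)^k\sum_{|l|\le\ell}2^{|l|/2}\le2^{(1/2+\tau)\ell}(CR/\tau)^k.$$

By (A.2) and the inequality $\sum_{k\ge2}v^k/k!\le v^2e^v$,
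$$\sum_{k=2}^K\frac{\|F_k(CR/\tau)^k\|_q}{k!}\le Cw\chi^2\tau^{-2}e^{C\chi/\tau}=CA\,\frac w\lambda\,\rho\,\chi\tau^{-2}e^{C\chi/\tau}.$$
Multiply this by $2^{-(p-\tau)\ell}$ for the mean and by $2^{(1/2+\tau)\ell}$ for the norm. Then (A.3) gives the asserted bounds for the sum in (A.1). ∎

Two consequences will be used. Taking $\tau=1/K$ shows that
$$\Lambda=O(1)\quad\text{if }\chi=O(K^{-p-2}). \tag{A.4}$$
Given $\epsilon>0$, taking $\tau=\min(\epsilon/3,p,1)$ shows that, for a sufficiently small $c_\epsilon>0$,
$$\Lambda\le N^\epsilon\quad\text{if }\chi\le c_\epsilon K. \tag{A.5}$$

The last lemma concerns only the oracle. Results of this kind are known (see Hagemann (2014)), and a proof is included for completeness. Give $[0,1]\times[-\infty,\infty]$ the metric $\delta=|x-x'|+|\arctan y-\arctan y'|$, and put $p_0=\min(p,1)/3$.

**Lemma A.4.** *Under (A3) and (A6), Assumption (A5) holds and $H$ is $p_0$-Hölder in $\delta$. The process $\nu_n$ is asymptotically uniformly equicontinuous in $\delta$ and converges weakly to $\mathbb G$.*

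PROOF. We first bound the probability that two indicators differ. Changing $x$ to $x'$ changes $1\{\eta_t(x)\le y\}$ with probability at most
$$\inf_{v>0}\{2Mv+v^{-1}\mathbb E|\eta_t(x)-\eta_t(x')|\}\le C|x-x'|^{\min(p,1)/2}.$$
The same argument shows that replacing $\eta_t$ by $\eta_t^{(j)}$ changes it with probability at most $C\varrho^{j/2}$. Changing $y$ to $y'$ changes it with probability at most $\inf_{v>0}\{M(1+v^2)\delta+C/v\}\le C\delta^{1/3}$. Thus the difference $f$ of two indicators at distance $\delta$ satisfies $\mathbb P\{f(\eta_t)\ne0\}\le C\delta^{p_0}$. This proves the Hölder continuity of $H$.

Put $f_{t,0}=\mathbb Ef(\eta_t)$, $f_{t,j}=\mathbb E\{f(\eta_t)\mid\zeta_{t-j+1},\dots,\zeta_t\}$ and $d_{t,j}=f_{t,j}-f_{t,j-1}$. Jensen's inequality gives $\|f(\eta_t)-f_{t,j}\|_q\le C\varrho^{j/(2q)}$. Hence
$$\|d_{t,j}\|_q\le C\varrho^{j/(2q)},\qquad \|d_{t,j}\|_2\le C\min(\delta^{p_0/2},\varrho^{j/4})\le C\delta^{p_0/4}\varrho^{j/8}.$$
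Along each residue class of $t$ modulo $j$, the $d_{t,j}$ are independent and centered. Apply Rosenthal's inequality to each class and sum over $j$. For $q\ge4$ this gives
$$\|\nu_n(x,y)-\nu_n(x',y')\|_q\le C_q(\delta^{p_0/4}+n^{-1/4}). \tag{A.6}$$
For $q=2$ the term $n^{-1/4}$ is absent, which proves (A5). The same estimates show that the terms with $j>j_0$ are negligible as $j_0\to\infty$, uniformly in $n$. The central limit theorem for $j_0$-dependent sequences then gives finite-dimensional convergence, with the stated covariance.

Take dyadic lattices in the coordinates $(x,\arctan y)$, down to a level $i_n$ with $2^{-i_n}\asymp n^{-C_3}$. By (A.6), the largest increment between neighbors at level $i$ has $L^q$ norm at most $C4^{i/q}(2^{-ip_0/4}+n^{-1/4})$. For large $q$, the sum of these bounds over $i_0\le i\le i_n$ vanishes as $n\to\infty$ and then $i_0\to\infty$. Chaining gives equicontinuity on the finest lattice.

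With probability tending to one, all $n$ trajectories have $\min(p,1)$-Hölder constant at most $n$. On that event, if $C_3$ is large, each value of $\bar H$ lies between its values at two lattice points within distance $Cn^{-1/p_0}$. Over that distance $H$ varies by $O(n^{-1})$. Equicontinuity therefore extends to the whole index set, and weak convergence follows. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

By (3.2), (A5) and dominated convergence, $\mathbb E|I_1|\le C\lambda^s+o(n^{-1/2})$ when $\lambda\to0$. The summands of $I_3$ are conditionally independent and centered. Lemma A.3 with $q=2$ and (3.3) therefore give, uniformly over $\mathcal P$ and $(x,y)$,
$$\mathbb E|\hat H-\bar H|\le C\lambda^s+C\Lambda\Big\{D^{-p}+\Big(\frac D{nN\lambda}\Big)^{1/2}\Big\}+o(n^{-1/2}). \tag{A.7}$$

If $D=KJ_0$, then $D/(N\lambda)=\rho^2/\lambda\le\rho K$. The square-root term then contributes $o(n^{-1/2})$, provided $\Lambda\le N^\epsilon$ with $\epsilon$ small. Otherwise we use the identity
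$$(nN)^{-1/2}r^{-\frac1{2p}-\frac1{2s}}=r\,(r_2/r)^{1+\frac1{2p}+\frac1{2s}}. \tag{A.8}$$

In cases (a) and (b) of Section 4.1, $\lambda\ge\rho K^{p+2}$, so $\Lambda=O(1)$ by (A.4). Also $\lambda^s=r$, $D^{-p}\le Cr$ and $r\ge r_2$. By (A.8), the right side of (A.7) is at most $Cr+o(n^{-1/2})$. Since $(\rho K^{p+2})^s=K^{s(p+3)}r_3$, both cases are proved.

In case (c), $r_1/r_3$ and $r_2/r_3$ are bounded by a negative power of $N$. Hence $D\le c_0N/2$ for small $\epsilon$. Here $\chi=AK/C_1$, so (A.5) gives $\Lambda\le N^\epsilon$ for large $C_1$. Thus $\lambda^s\le Cr_3$ and $\Lambda D^{-p}\le r_3$. When $D>KJ_0$, (A.8) bounds the remaining term by
$$CN^{\epsilon+\epsilon/(2p)}\,r_3\,(r_2/r_3)^{1+\frac1{2p}+\frac1{2s}},$$
which is $o(r_3)$ for small $\epsilon$. Theorem 1 follows. ∎

For Proposition 2, use $F(z)=\prod_{i\le d}\Psi\{(y_i-z_i)/\lambda\}$. Form $a$, $b$ and $\Delta_{i,l}$ coordinatewise, as vectors in $\mathbb R^d$ with the $\ell_1$ norm. For $k\ge2$, replace $F^{(k)}(a)U_k$ by
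$$\sum_{|l|\le\ell}F^{(k)}(a)[\Delta_{1,l_1},\dots,\Delta_{k,l_k}].$$
Vectors of fits from disjoint subgrids are conditionally independent. By (2.1), the multilinear form $F^{(k)}(z)$ has norm at most $C(2/\lambda)^k\sum_i(1+|z_i-y_i|/\lambda)^{-2}$.

The proof of Lemma A.3 uses only multilinearity, this independence and this derivative bound. It therefore applies with $w$ replaced by the sum of the $d$ coordinate weights, whose first two moments are $O(\lambda)$. The scores are conditionally $h$-dependent, which multiplies the variance bound by at most $2h+1$. Smoothing one coordinate at a time bounds the bias in (3.2) by $C\lambda^s$. Thus (A.7) holds again, and the same tuning applies. ∎

### A.3 Proofs of Theorem 2, Corollary 1 and Proposition 1

Take $x=(\lfloor N/2\rfloor+1/2)/N$. Let $g$ be a $C^\infty$ function with $0\le g\le1$, supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$. Since $x$ lies midway between design points,
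$$\sum_jg^2\{J(j/N-x)\}\le2N/J,\quad\text{and the sum is zero if }J\ge N. \tag{A.9}$$
Let $\Phi_v$ and $\varphi_v$ be the $N(0,v^2)$ distribution function and density. Fix $v$ so large that $\|\varphi_v\|_\infty$ and $[\Phi_v]_s$ are at most $M/2$. Let $a_0\in(0,1/4]$ be a small constant with $a_0[g]_p\le L$.

We construct pairs $P_0,P_1\in\mathcal P_0$. Write $H_i$ for the value of $H(x,0)$ under $P_i$, and TV for the total variation distance between the laws of the data. In every pair $H_0=1/2$. If $\mathrm{TV}\le1/2$, then under one of the two laws any estimator errs by at least $|H_1-H_0|/2$ with probability at least $1/4$. The two medians differ by at least $|H_1-H_0|/M$, so the same argument applies to them.

*The term $n^{-1/2}$.* Take constant trajectories, with levels $N(0,v^2)$ under $P_0$ and $N(a_0n^{-1/2},v^2)$ under $P_1$.

*The terms $r_1$ and $r_2$.* Given $r\in(0,1]$, put $J=r^{-1/p}$ and $\lambda=r^{1/s}$. Let $Z\sim N(0,v^2)$. Under $P_0$ take $\eta\equiv Z$. Under $P_1$ take
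$$\eta(x')=Z+a_0r\,g\{J(x'-x)\}\,g(Z/\lambda).$$
Assumption (A2) holds.

To check (A3), fix $x'$ and put $a'=a_0g\{J(x'-x)\}$. Then $\eta(x')/\lambda$ is the image of $Z/\lambda$ under $z\mapsto z+a'\lambda^{s-1}g(z)$. For small $a_0$ this map is increasing. Its inverse has the form $z\mapsto z+a'\lambda^{s-1}g_1(z)$, where $g_1$ and each of its derivatives are bounded uniformly in $a'$ and $\lambda$. Consequently
$$H(x',y)=\Phi_v\{y+a'\lambda^sg_1(y/\lambda)\}=\Phi_v(y)+a'\lambda^sg_2(y/\lambda),$$
where
$$g_2(z)=g_1(z)\int_0^1\varphi_v\{\lambda z+ua'\lambda^sg_1(z)\}\,du$$
has the same boundedness property. The perturbation changes the density and the seminorm $[\cdot]_s$ by at most $Ca_0$. So (A3) holds for small $a_0$.

At $x'=x$ one has $H_1=\Phi_v(-a_0r)$, so $H_0-H_1\asymp r$. Reveal $Z$, which has the same law under both hypotheses. By (A.9) and $\mathbb Eg^2(Z/\lambda)\le C\lambda$, the Kullback–Leibler divergence is at most $Ca_0^2nN\lambda r^2/J$. Pinsker's inequality gives
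$$\mathrm{TV}\le Ca_0(r/r_2)^{1+\frac1{2p}+\frac1{2s}}. \tag{A.10}$$
Taking $r=r_2$ gives the term $r_2$. Taking $r=r_1$ makes $J=N$ and $\mathrm{TV}=0$, which gives the term $r_1$.

*The term $r_3$.* Put $\varsigma=c_1\rho K^{-1/2}$ and $\lambda=c_2\lambda_0$, with small constants $c_1\le\sigma/\sqrt2$ and $c_2$. Let $V^0\sim N(0,\varsigma^2)$ be independent of $Z$, and put $V=V^01\{|V^0|\le a_0\rho\}$. Take
$$\eta(x')=Z-V+Vg\{J_0(x'-x)\}.$$
The density of $Z$ is $\varphi_v(z)$ under $P_0$, and $\varphi_v(z)\{1+a_0\lambda^{s-1}\sin(z/\lambda)\}$ under $P_1$.

The truncation of $V$ ensures (A2). Each derivative of $z\mapsto\varphi_v(\lambda z)\sin z$ is bounded uniformly in $\lambda\le1$, so both laws of $Z$ obey the bounds in (A3) for small $a_0$. Every $\eta(x')$ is $Z$ plus an independent variable and inherits those bounds. Since $\eta(x)=Z$, two integrations by parts give
$$H_0-H_1=a_0\lambda^s\{\varphi_v(0)+O(\lambda)\}\asymp r_3.$$

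It remains to bound TV. For small $c_1$,
$$\mathbb P(V\ne V^0)\le2\exp\{-a_0^2K/(2c_1^2)\}=o(1/n),$$
so $V$ may be replaced by $V^0$ in all $n$ trajectories. Reveal $Z-V^0$. A sufficient statistic for the rest of one record is $V^0$ plus independent Gaussian noise. By (A.9), the variance of this noise is at least $\sigma^2J_0/(2N)\ge\varsigma^2$. The record can therefore be generated, by the same randomization under both laws, from
$$(Z-V^0,\ O),\qquad O=V^0+\varsigma\xi,$$
where $\xi$ is an independent standard normal variable.

Now $V'=V^0-O/2$ is $N(0,\varsigma^2/2)$ and independent of $O$. The displayed pair is equivalent to $(Z-V',O)$, whose components are independent, and only the first carries information. Under $P_0$, the conditional law of $Z$ given $Z-V'$ is Gaussian with variance at least $\varsigma^2/4$. The total variation distance for one record is thus at most
$$\mathbb E_0\big|\mathbb E_0\{\sin(Z/\lambda)\mid Z-V'\}\big|\le\exp\Big(-\frac{\varsigma^2}{8\lambda^2}\Big)=\exp\Big(-\frac{c_1^2K}{8c_2^2}\Big).$$
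This is $o(1/n)$ for small $c_2$. Hence $\mathrm{TV}\to0$, and part (i) is proved.

*Part (ii).* Suppose $\tilde H$ is oracle efficient over $\mathcal P_0$. Along any of the above sequences with $H_1\to1/2$, the binomial central limit theorem gives
$$n^{1/2}\{\tilde H(x,0)-H_i\}\to N(0,1/4)\quad\text{in law under }P_i.$$
Let $E=\{\tilde H(x,0)\le1/2\}$. Then $P_0(E)\to1/2$.

If $n^{1/2}r_3$ is bounded away from zero along a subsequence, the last pair gives $\liminf P_1(E)>1/2$ along it. This contradicts $\mathrm{TV}\to0$.

If $n^{1/2}r_2\ge c$ along a subsequence, use the second pair with $r=\epsilon n^{-1/2}$. Then $P_1(E)-P_0(E)$ tends to $\Phi_1\{2a_0\varphi_v(0)\epsilon\}-1/2$, which is of order $\epsilon$. By (A.10), TV is at most $C\epsilon^{1+1/(2p)+1/(2s)}$. This is a contradiction for small $\epsilon$.

Finally, $n^{1/2}r_2\to0$ is equivalent to the first condition in (1.2), which implies $n^{1/2}r_1\to0$. Theorem 2 follows. ∎

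*Proof of Corollary 1.* Letting $y'\to-\infty$ in (A5) gives $\mathbb E|\bar H-H|\le Cn^{-1/2}$. The rate follows from Theorems 1 and 2.

Condition (1.2) is equivalent to $n^{1/2}(r_1+r_2+r_3)\to0$. It is necessary by Theorem 2, and sufficient outside (2.4) by Theorem 1. On (2.4), the additional logarithm matters only if both sides equal $\theta/2$. Under (1.2) we have $\theta<2p$, so this would require
$$\frac{ps}{2p+1}=\frac{1+\theta}{2+1/p+1/s}=\frac\theta2.$$
These equations give $s=p+1$ and $\theta=\theta^*$, the excluded case. ∎

*Proof of Proposition 1.* Put $W=\sum_j\omega_j^2(x)\ge1/N$, and let $Z\sim N(0,v^2)$. For $\eta\equiv Z$, the smoothed value is $N(0,v^2+\sigma^2W)$. The absolute bias at $y=v$ is therefore at least $c\min(W,1)$.

If $W\le1$, take also $\eta(x')=Z+a_0J^{-p}g\{J(x'-x)\}$ with $J=8NW$. By (A.9) and the Cauchy–Schwarz inequality, the smoothed value is Gaussian with mean at most $a_0J^{-p}/2$ and bounded variance. The bias at the true median $y=a_0J^{-p}$ is at least $c(NW)^{-p}$. The first assertion follows from $\max\{W,(NW)^{-p}\}\ge N^{-p/(p+1)}$.

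Under $\mathcal P_0$, the variable $n^{1/2}(\tilde H-\bar H)$ has variance at most one. It can tend to zero in probability only if its mean tends to zero, which gives the second assertion. ∎

### A.4 Proofs of Theorem 3, Corollary 2 and Proposition 3

Every $(x,y)$ is within $\delta$-distance $CN^{-\kappa}$ of its nearest lattice point, and $\kappa p_0>\theta/2$. By Lemma A.4, moving to that point changes $\bar H$ by $o_p(n^{-1/2})$ uniformly. It suffices to bound (3.1) on the lattice, which has $O(N^{3\kappa})$ points.

Since $s\beta>\theta/2$, (3.2) and Lemma A.4 give $\sup|I_1|=o_p(n^{-1/2})$.

Fix a small $\epsilon>0$. With probability tending to one,
$$\max_t[\eta_t]_p\le N^\epsilon\qquad\text{and}\qquad\sup|\nu_n|\le N^\epsilon.$$
Condition on trajectories in this event. As a function of $z_t$, the weight $w_t$ has total variation two. Integration by parts and (3.3) give, for every $(x,y)$,
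$$n^{-1}\sum_tw_t^2\le n^{-1}\sum_tw_t\le CN^\epsilon(\lambda+n^{-1/2}).$$

For any fixed $q\ge4$, Lemma A.3 applies with $A\le C_qN^\epsilon$. Because $\beta<p/(2p+1)$, the ratio $\chi$ is bounded by a negative power of $N$ when $\epsilon$ is small. Thus $\Lambda=O(1)$ by (A.4), and
$$n^{1/2}\sup|I_2|\le CN^{2\epsilon}(n^{1/2}D^{-p}+D^{-p}/\lambda).$$
This tends to zero for small $\epsilon$, since $p\gamma>\max(\theta/2,\beta)$.

At each lattice point, Rosenthal's inequality gives
$$\big(\mathbb E_\eta|n^{1/2}I_3|^q\big)^{1/q}\le C_qN^{2\epsilon}\frac{(D/N)^{1/2}}\lambda\big\{(\lambda+n^{-1/2})^{1/2}+n^{-1/2+1/q}\big\}\le C_qN^{-c}.$$
The last step uses the final two inequalities in (2.5), and $c>0$ does not depend on $q$. Take $q>3\kappa/c$. Markov's inequality and a union bound give $\max|I_3|=o_p(n^{-1/2})$. This proves the first assertion of Theorem 3, and Lemma A.4 gives the second. ∎

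*Proof of Corollary 2.* The process $\mathbb G$ has continuous paths on a compact index set. When it is not identically zero, $\sup|\mathbb G|$ has a continuous distribution function that is strictly increasing on $(0,\infty)$; see Davydov, Lifshits and Smorodina (1998, Section 11). The coverage of $H$ follows from Theorem 3. The statement for $Q$ follows because $H\{x,Q(x,u)\}=u$.

For (ii), put $\epsilon_n=\sup|\hat H-\bar H|=o_p(n^{-1/2})$. Both $\hat Q(x,u)$ and $\bar Q(x,u)$ lie between $y_-=\bar Q(x,u-\epsilon_n)$ and $y_+=\bar Q(x,u+\epsilon_n)$. With probability tending to one, the lower bound on the density holds on all these intervals. For $y_-\le y<y_+$,
$$c(y-y_-)\le H(x,y)-H(x,y_-)\le2\epsilon_n+n^{-1/2}|\nu_n(x,y)-\nu_n(x,y_-)|.$$
This first gives $y_+-y_-=O_p(n^{-1/2})$ uniformly. Equicontinuity then improves it to $o_p(n^{-1/2})$. ∎

*Proof of Proposition 3.* Let $\bar H_i$ be the oracle for block $i$, and put $T_i=B^{1/2}\sup|\bar H_i-H|$. The bounds in the proof of Theorem 3 are the same for every block, and $B^{1/2}\sup|\hat H-H|=o_p(1)$. Hence
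$$B^{1/2}\sup|\hat H_i-\hat H|-T_i\to0$$
in probability, at a rate that does not depend on $i$.

For each $i$, replace the innovations preceding block $i-1$ by a fresh independent sequence, and call the resulting statistic $T_i'$. By (A6), with probability tending to one, every trajectory in block $i$ moves by at most $B^{-1}$ in the supremum norm. Lemma A.4 and the bounded density then give $T_i'-T_i\to0$ in probability, again at a rate free of $i$.

The $T_i'$ are identically distributed and 1-dependent, and they converge in law to $\sup|\mathbb G|$. By Chebyshev's inequality, their empirical distribution function converges in probability to that of $\sup|\mathbb G|$. For any fixed tolerance, the expected fraction of blocks on which either approximation fails tends to zero. The same limit therefore holds for the computed statistics, and their quantile converges to $c_{1-\alpha}$. ∎

## References

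Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Cai, L. and Hu, Q. (2024). From sparse to dense functional time series: Phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**, 2330–2355.

Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **24**, 359–377.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

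Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society, Providence.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665–685.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

Hagemann, A. (2014). Stochastic equicontinuity in nonlinear time series models. *Econom. J.* **17**, 188–196.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.* **36**, 2110–2134.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177**, 1243–1294.

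Jochmans, K. and Weidner, M. (2018). Inference on a distribution from noisy draws. arXiv:1803.04991.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485–507.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kuelbs, J., Kurtz, T. and Zinn, J. (2013). A CLT for empirical processes involving time-dependent data. *Ann. Probab.* **41**, 785–816.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Li, J. and Yang, L. (2023). Statistical inference for functional time series. *Statist. Sinica* **33**, 519–549.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

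Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4**, 240–243.

Wang, J., Liu, R., Cheng, F. and Yang, L. (2014). Oracally efficient estimation of autoregressive error distribution with simultaneous confidence band. *Ann. Statist.* **42**, 654–668.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *J. Appl. Probab.* **41**, 425–436.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281–2321.
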